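\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\PN}{\mathrm P_N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mmse}{\operatorname{MMSE}_N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Critical Window of the All-or-Nothing Phenomenon\\ in Sparse Tensor PCA}
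\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a rank-one tensor $\mathbf x^{\otimes d}$ in Gaussian noise, where $\mathbf x\in\RR^p$ is a $k$-sparse Bernoulli or Bernoulli-Rademacher vector. Niles-Weed and Zadik proved that the minimum mean squared error (MMSE) falls from $1$ to $0$ as the signal-to-noise ratio $\lambda$ goes from $(2-\ep)\log M$ to $(2+\ep)\log M$, where $M$ is the number of possible signals. We determine the MMSE inside this transition. For every $d\ge2$ and \emph{every} sparsity $k=o(p)$, it equals $\Phi(\sqrt{\lambda_*}-\sqrt\lambda)+o(1)$ uniformly in $\lambda$, where $\Phi$ is the Gaussian distribution function and $\lambda_*$ solves an explicit scalar equation. The center $\lambda_*$ can be replaced by $2\log M$ if and only if $k\ll p^{(d-1)^2/(d^2+1)}(\log p)^{4d/(d^2+1)}$. The shape of the curve comes from a general theorem on Gaussian additive models. No prior on the sphere has an asymptotically steeper transition, and a transitive prior with vanishing mean has this one exactly when the overlap between the signal and a posterior sample concentrates on $\{0,1\}$. This holds whenever the overlap condition of Niles-Weed and Zadik is satisfied strictly.
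\end{abstract}

\section{Introduction}
Many high-dimensional estimation problems have a critical signal-to-noise ratio (SNR). Once it has been located, one would like to know how the optimal error behaves close to it. The classical example is orthogonal signalling, where one observes
\[
\Y=\sqrt\lambda\,e_I+\Z\in\RR^M
\]
for a uniformly random index $I$ and standard Gaussian noise $\Z$. The largest of the $M-1$ noise coordinates is $\sqrt{2\log M}+o(1)$, and the signal coordinate has law $\mathcal N(\sqrt\lambda,1)$. The optimal probability of error is therefore $\Phi(\sqrt{2\log M}-\sqrt\lambda)+o(1)$, where $\Phi$ is the standard Gaussian distribution function; see \cite{PPV11} for finer estimates.

An abrupt transition also occurs in problems whose candidate signals are far from orthogonal. In the \emph{all-or-nothing phenomenon}, a change of the SNR by a factor $1+\ep$ takes the optimal mean squared error from its trivial value to zero. It was discovered in sparse regression \cite{GZ17,RXZ19} and has since been proved for sparse matrix PCA \cite{BMR20}, planted subgraphs \cite{MNSSZ23} and hidden weighted graphs \cite{HL26}. Niles-Weed and Zadik \cite{NWZ20} gave a sufficient condition for it in Gaussian additive models, and deduced it for sparse tensor PCA at every sublinear sparsity. Their theorem leaves open how wide the transition is, what the error is inside it, and where exactly it takes place. We answer these three questions.

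\subsection{Contribution}
We work with a signal on the unit sphere, observed in Gaussian noise at SNR $\lambda$.
\begin{itemize}
\item We characterize the transitive priors whose minimum mean squared error (MMSE) has the form $\Phi(a-\sqrt\lambda)+o(1)$ with $a\to\infty$. We also show that no prior has an asymptotically steeper transition. Without transitivity, the same criterion gives a threshold $a$ that depends on the signal.
\item We show that the criterion holds whenever the overlap condition of \cite{NWZ20} is satisfied strictly.
\item For sparse tensor PCA, under exactly the hypotheses of \cite[Theorem 3]{NWZ20}, we find the MMSE up to $o(1)$ at \emph{every} SNR. The center of the window solves a scalar equation, and we determine the sparsity at which it separates from the entropy threshold $2\log M$. For matrices this is $k\asymp p^{1/5}(\log p)^{8/5}$.
\end{itemize}
The appendices contain the proofs that are not in the main text.

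\subsection{Comparison with previous work}
\paragraph{\cite{NWZ20}, \cite{BMR20} and \cite{CPSB21}}
These papers establish the transition at SNRs that are a fixed factor away from the critical one. The last also bounds the rate at which the MMSE vanishes above it. They obtain the MMSE by differentiating an approximation to the mutual information. Inside the window, this would require an approximation with error $o(\sqrt{\log M})$. We instead compare the posterior weights of two competing phases directly. The truncated moment computation in Section~\ref{sec:overlap} is adapted from \cite{NWZ20}, where it builds on \cite{BMVVX18,PWB20}.

\paragraph{\cite{YZ26}}
Yu and Zadik show that a narrow MMSE transition forces stable algorithms to fail. In their Appendix A they sharpen \cite{NWZ20} by giving a tight estimate of the size of the window for certain sparse tensor PCA models. This is the closest result that we know of. Theorem~\ref{thm:sparse} covers all fixed $d\ge2$ and all $k=o(p)$. To our knowledge, the limiting curve in this generality and the displacement of its center are new.

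\paragraph{\cite{KXZ16}, \cite{LMLKZ17} and \cite{EK18}}
Our equation for the center uses the replica-symmetric potential, which these papers analyze at linear sparsity. Proposition~\ref{prop:lower} is the interpolation bound of \cite{KXZ16,LMLKZ17}, adapted to our priors. Proposition~\ref{prop:upper} follows the idea of El Alaoui and Krzakala \cite{EK18} of applying Gaussian interpolation after restricting the overlap with the signal. The additional point here is that each phase can be bounded with only a logarithmic error, at every sublinear sparsity. The principle that small overlaps reduce the variance of a free energy, which we use in Lemma~\ref{lem:phases}, is familiar from the theory of superconcentration \cite{Cha14}.

\section{Main Results}
\subsection{General framework: the Gaussian additive model}
Let $\PN$ be a finitely supported distribution on the unit sphere of $\RR^N$, not necessarily uniform. We observe
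\begin{equation}\label{eq:model}
\Y=u\X+\Z,\qquad u=\sqrt\lambda,
\end{equation}
where $\X\sim\PN$ and $\Z\sim\mathcal N(0,I_N)$ are independent. Let $\X'$ be a sample from the posterior, conditionally independent of $\X$ given $\Y$, and let
\[
\rho=\ip{\X}{\X'}.
\]
We write $\PP_u$ and $\E_u$ for the law of $(\X,\X',\Y)$ and its expectation. The pairs $(\X,\Y)$ and $(\X',\Y)$ have the same law. Under $\PP_0$ the three vectors are independent. Since $\E_u[\rho\mid\Y]=\|\E_u[\X\mid\Y]\|^2$,
\[
\mmse(u^2):=\E_u\|\X-\E_u[\X\mid\Y]\|^2=1-\E_u\rho .
\]
We call $\PN$ \emph{transitive} if some group of orthogonal maps preserves it and acts transitively on its support.

\begin{definition}
The sequence $\{\PN\}$ has \emph{zero-one overlaps} if $\|\E\X\|\to0$ and $\sup_{u\ge0}\E_u|\rho(1-\rho)|\to0$.
\end{definition}

To prove that a limit is uniform in $u$, we prove it along an arbitrary sequence $u=u_N$, passing to subsequences when convenient. The symbols $o_P$ and $O_P$ denote convergence and boundedness in probability.

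\subsection{Main results: the critical window of the Gaussian additive model}
Our first theorem says that, under zero-one overlaps, success is decided by the single Gaussian variable $\ip\X\Y\sim\mathcal N(u,1)$.

\begin{theorem}\label{thm:char}
Consider the following statements.
\begin{enumerate}[(i)]
\item The sequence $\{\PN\}$ has zero-one overlaps.
\item There are functions $a_N$ on the support of $\PN$, with $a_N(\X)\to\infty$ in probability, such that
\[
\sup_{u\ge0}\E_u\big|\rho-\one\{\ip\X\Y>a_N(\X)\}\big|\to0 .
\]
\item There are numbers $a_N\to\infty$ such that $\sup_{\lambda\ge0}|\mmse(\lambda)-\Phi(a_N-\sqrt\lambda)|\to0$.
\end{enumerate}
For any sequence of priors, (iii) implies (i), and (i) is equivalent to (ii). For transitive priors, the function in (ii) can be taken constant and all three statements are equivalent.
\end{theorem}

The variable $\ip\X\Z$ is standard Gaussian and independent of $\X$. Hence (ii) always gives
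\begin{equation}\label{eq:mixture}
\sup_{\lambda\ge0}\big|\mmse(\lambda)-\E\,\Phi(a_N(\X)-\sqrt\lambda)\big|\to0 .
\end{equation}
The curve in (iii) is asymptotically the steepest possible one.

\begin{proposition}\label{prop:steep}
For any prior $\PN$, any $u>0$ and any $s\ge0$, if $\mmse(u^2)=\Phi(b)$ then
\[
\mmse((u+s)^2)\ge\Phi(b-s)-3s^{3/4}e^{s^2/2}u^{-1/4}.
\]
\end{proposition}

Both results are proved in Section~\ref{sec:char}. Next we give a condition on the prior alone. Suppose that $\PN$ is uniform on $M_N\to\infty$ points. As in \cite{NWZ20}, a nondecreasing function $r\ge0$ is an \emph{overlap rate function} if, for every $t$,
\[
\limsup_{N\to\infty}\frac{\log\PP_0(\rho\ge t)}{\log M_N}\le-r(t).
\]
Theorem 2 of \cite{NWZ20} states that if $r(t)\ge2t/(1+t)$ on $[0,1]$, then $\mmse(2\beta\log M_N)\to\one\{\beta<1\}$ for each fixed $\beta\ne1$. A strict inequality yields the shape of the transition.

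\begin{theorem}\label{thm:overlap}
Let $\PN$ be uniform on $M_N\to\infty$ points, with a continuous overlap rate function satisfying
\begin{equation}\label{eq:strict}
r(t)>\frac{2t}{1+t}\qquad\text{for all }t\in(0,1).
\end{equation}
Then statements (i) and (ii) of Theorem~\ref{thm:char} hold, as does \eqref{eq:mixture}, and $a_N(\X)/\sqrt{2\log M_N}\to1$ in probability. If the priors are transitive, (iii) holds as well.
\end{theorem}

The proof is in Section~\ref{sec:overlap}. The all-or-nothing phenomenon alone does not imply (iii), even for transitive priors. For example, let $\X=(e_I,e_J)/\sqrt2$ with $I,J$ independent and uniform. Its MMSE at $\lambda$ equals that of $e_I$ at $\lambda/2$. By Theorem~\ref{thm:overlap} applied to $e_I$, it has the form $\Phi(a_N-\sqrt{\lambda/2})+o(1)$.

\subsection{Application: the sparse tensor PCA model}
Fix $d\ge2$, and let $1\le k=o(p)$ and $N=p^d$. Let $\cS$ be the set of vectors with exactly $k$ nonzero entries in $\{0,1\}^p$ (the \emph{Bernoulli} case, $\nu=1$) or in $\{-1,0,1\}^p$ (the \emph{Bernoulli-Rademacher} case, $\nu=2$). Sparse tensor PCA is the model \eqref{eq:model} with $\X=(\sigma/\sqrt k)^{\otimes d}$ and $\sigma$ uniform on $\cS$. The number $M_N$ of signals is $|\cS|=\nu^k\binom pk$, or half of this if $\nu=2$ and $d$ is even. We put
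\[
\delta=k/p,\qquad \ell=\log(p/k).
\]

Let $S$ have the law of one coordinate of $\sigma$, and let $G\sim\mathcal N(0,1)$ be independent of it. Write $i(\gamma)$ for the mutual information $I(S;\sqrt\gamma S+G)$. The replica-symmetric potential is
\begin{equation}\label{eq:potential}
\cF(\lambda,q)=\frac{k\gamma}2-p\,i(\gamma)-\frac{(d-1)\lambda q^d}2,\qquad\text{where }\gamma=\frac{d\lambda q^{d-1}}k .
\end{equation}
We define $\lambda_*$ to be any solution in $[k\ell,4k\ell]$ of
\begin{equation}\label{eq:center}
\max_{0\le q\le1/2}\cF(\lambda,q)=\max_{1/2\le q\le1}\cF(\lambda,q).
\end{equation}
Proposition~\ref{prop:potential} shows that a solution exists for large $p$, and that $\lambda_*=(2+o(1))k\ell$.

\begin{theorem}\label{thm:sparse}
For every $d\ge2$, every $k=o(p)$ and both priors,
\begin{equation}\label{eq:profile}
\sup_{\lambda\ge0}\Big|\mmse(\lambda)-\Phi\big(\sqrt{\lambda_*}-\sqrt\lambda\big)\Big|\to0 .
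\end{equation}
Moreover,
\begin{equation}\label{eq:expansion}
\sqrt{\lambda_*}=\sqrt{2\log M_N}-(C_d+o(1))\,\frac{\sqrt k}{\log(p/k)}\Big(\frac k{\nu p}\Big)^{\kappa}+o(1),
\end{equation}
where
\[
\kappa=\frac{(d-1)^2}{4d},\qquad C_d=\frac{\sqrt{2\pi}\,d^{3/2}\,e^{-(d^2-1)/(4d)}}{(d^2-1)\cos(\pi/(2d))}.
\]
\end{theorem}

In particular, $\mmse(\lambda_*+2s\sqrt{\lambda_*})\to\Phi(-s)$ for every fixed $s$, so the window has width of order $\sqrt{k\log(p/k)}$. Theorem 3 of \cite{NWZ20} is the case of \eqref{eq:profile} in which $\lambda/(2k\ell)$ is a constant different from $1$.

The correction in \eqref{eq:expansion} comes from the entropy that remains in the posterior after the signal has been approximately recovered. The quantity $\sqrt k\,(k/p)^\kappa/\log(p/k)$ is increasing in $k$, and finding where it has order one gives the following.

\begin{corollary}
Formula \eqref{eq:profile} holds with $2\log M_N$ in place of $\lambda_*$ if and only if
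\[
k=o\Big(p^{\frac{(d-1)^2}{d^2+1}}(\log p)^{\frac{4d}{d^2+1}}\Big).
\]
If $k$ is of larger order than this scale, then $\mmse(2\log M_N)\to0$.
\end{corollary}

\section{Proof of Theorem \ref{thm:char}}\label{sec:char}
For a given $u$, write
\[
L_x(y)=\exp\big(u\ip xy-u^2/2\big),\qquad L(y)=\sum_x\PN(x)L_x(y).
\]
Statement (ii) implies (i) at once: the condition on the mean follows from $\|\E\X\|^2=\E_0\rho$.

\paragraph{(i) implies (ii).}
By Markov's inequality there is a sequence $\ep=\ep_N\to0$, with $0<\ep\le1/8$, such that
\begin{equation}\label{eq:gap}
\sup_u\PP_u(|\rho|>\ep\text{ and }\rho<1-\ep)\to0 .
\end{equation}
For $x$ in the support of $\PN$, define two subsets of the support,
\[
A_0(x)=\{x':|\ip x{x'}|\le\ep\},\qquad A_1(x)=\{x':\ip x{x'}\ge1-\ep\},
\]
and their free energies
\[
F_j(u)=\log\sum_{x'\in A_j(x)}\PN(x')L_{x'}(ux+\Z),\qquad f_j(u)=\E F_j(u).
\]
We suppress the dependence on $x$. Given $\X=x$, the posterior mass of $A_j(x)$ is $e^{F_j}/L(\Y)$. Thus \eqref{eq:gap} says that
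\begin{equation}\label{eq:twophases}
(e^{F_0}+e^{F_1})/L(\Y)=1-o_P(1).
\end{equation}
Since $\E_0\rho\to0$, \eqref{eq:gap} also gives $\PP_0(|\rho|>\ep)\to0$. So $A_0(\X)$ is nonempty with probability tending to one. We put $a_N(x)=0$ if $A_0(x)$ is empty, and from now on consider only the other $x$.

Let $\mu_j$ be the mean of the posterior conditioned on $A_j(x)$, and let $w(u)=\E\|\mu_0\|^2\in[0,1]$. The gradient of $F_j$ in $\Z$ is $u\mu_j$, so $\Var F_j\le u^2$ by the Gaussian Poincar\'e inequality. The next lemma shows that $F_0$ fluctuates much less than this whenever it is large enough to matter.

\begin{lemma}\label{lem:phases}
For every $u>0$:
\begin{enumerate}[(a)]
\item $(1-2\ep)u\le f_1'(u)\le u$ and $\Var(F_1-u\ip x\Z)\le2\ep u^2$.
\item $|f_0'(u)+uw(u)|\le2\ep u$ and $\Var F_0\le u^2w(u)$.
\item If $f_0(u)\ge-\eta u^2$ for some $\eta\ge0$, then $w(u)^2\le2(\ep+\eta)$.
\end{enumerate}
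\end{lemma}
\begin{proof}
Gaussian integration by parts gives $\E\ip{\mu_j}\Z=u(1-\E\|\mu_j\|^2)$. Hence
\[
f_j'(u)=u\,\E\big[2\ip x{\mu_j}-\|\mu_j\|^2\big]=u\big(1-\E\|x-\mu_j\|^2\big).
\]
We have $\|x-\mu_1\|^2\le2\ep$ and $|\ip x{\mu_0}|\le\ep$. Together with the Poincar\'e inequality, this proves (a) and (b).

For (c), fix $u$, write $w=w(u)$, and consider the convex function
\[
\phi(b)=\E\log\sum_{x'\in A_0(x)}\PN(x')\exp\big(b\ip{x'}\Z+u^2\ip x{x'}\big).
\]
Jensen's inequality gives $\phi(b)\le\ep u^2+b^2/2$. Also $\phi(u)\ge(\frac12-\eta)u^2$ and $\phi'(u)=u(1-w)$. Evaluating the tangent line at $u$ at the point $b=u(1-w)$ yields
\[
\tfrac12-\eta-w(1-w)\le\ep+\tfrac12(1-w)^2,
\]
which rearranges to the claim.
\end{proof}

Put $\Delta=f_1-f_0$. By the lemma, $|f_j'(u)|\le2u$ and $\Delta'(u)\ge u/2$. Define
\[
a=a_N(x)=\min\{u\ge0:\Delta(u)\ge0\}.
\]
Then $\Delta(a)=0$ if $a>0$. Integrating the bound on $\Delta'$ gives
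\begin{equation}\label{eq:slope}
\Delta(u)\ge\frac{u(u-a)}4\quad\text{for }u\ge a,\qquad \Delta(u)\le\frac{u(u-a)}4\quad\text{for }u<a .
\end{equation}

First let $u=u_N\to\infty$. Call $x$ \emph{good} if $\max_jf_j(u)\ge-u^{3/2}$. By \eqref{eq:twophases} and Lemma~\ref{lem:change}, $\max_jF_j\ge-O_P(1)$. Since $F_j-f_j=O_P(u)$, the signal is good with probability tending to one. In view of \eqref{eq:twophases}, the limit in (ii) along $u_N$ follows once we show that, for every sequence of good points $x=x_N$,
\begin{equation}\label{eq:goal}
\frac{e^{F_1}}{e^{F_0}+e^{F_1}}=\one\{u+\ip x\Z>a\}+o_P(1).
\end{equation}
We may assume that $u-a\to s\in[-\infty,\infty]$.

If $s=\pm\infty$, then \eqref{eq:slope} and the variance bounds give $(F_1-F_0)/u\to\pm\infty$ in probability, and \eqref{eq:goal} holds.

If $s$ is finite, then $a\to\infty$ and $f_0(a)=f_1(a)$. Because $x$ is good and $|f_j'(v)|\le2v$, we have $f_0(v)\ge-u^{3/2}-O(u)$ for all $v$ between $a$ and $u$. By Lemma~\ref{lem:phases}(c), $w(v)\to0$ uniformly on that interval. Parts (a) and (b) then give $\Delta(u)=(s+o(1))u$ and
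\[
\frac{F_1-F_0}u=s+\ip x\Z+o_P(1).
\]
This proves \eqref{eq:goal}, since $\ip x\Z$ is standard Gaussian and $u\to\infty$.

It remains to treat bounded $u$. Since $\PP_0(|\rho|>\ep)\to0$, Lemma~\ref{lem:change} provides $v_N\to\infty$ with $\sup_{u\le v_N}\PP_u(|\rho|>\ep)\to0$. The case already proved, applied at $v_N$, shows that $\PP(v_N+\ip\X\Z>a_N(\X))\to0$. Hence $a_N(\X)\to\infty$ in probability, and both $\rho$ and the indicator in (ii) tend to zero in probability uniformly over $u\le v_N$. This proves (ii).

For transitive priors, $f_0$ and $f_1$ do not depend on $x$. So $a_N$ is constant, and \eqref{eq:mixture} is statement (iii).

\paragraph{Proof of Proposition \ref{prop:steep}.}
Let $h_u(y)=\|\E_u[\X\mid\Y=y]\|^2\in[0,1]$ and $g=\ip\X\Y-u$. The law of $(\X,\Y)$ under $\PP_{u+s}$ has density $e^{sg-s^2/2}$ with respect to its law under $\PP_u$. Since $\E_uh_u=1-\Phi(b)=\PP_u(g>b)$, we obtain
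\begin{equation}\label{eq:np}
\Phi(s-b)-\E_{u+s}h_u=e^{-s^2/2}\,\E_u\big[(\one\{g>b\}-h_u)(e^{sg}-e^{sb})\big].
\end{equation}
As in the Neyman--Pearson lemma, the integrand on the right is nonnegative. By Lemma~\ref{lem:stable}, $\E_{u+s}h_u$ is within $3s^{3/4}e^{s^2/2}u^{-1/4}$ of $1-\mmse((u+s)^2)$. The proposition follows.

\paragraph{(iii) implies (i).}
Let $u\to\infty$ with $a_N-u$ converging in $[-\infty,\infty]$. If the limit is infinite, $\E_uh_u$ tends to $0$ or $1$. If it is finite, then $b=\Phi^{-1}(\mmse(u^2))$ is bounded. By (iii) and Lemma~\ref{lem:stable}, the left side of \eqref{eq:np} with $s=1$ tends to zero, which forces $h_u=\one\{g>b\}+o_P(1)$. In either case $\E_uh_u(1-h_u)\to0$.

Since $\E_u[\rho\mid\Y]=h_u$, Jensen's inequality gives
\[
\E_u|\rho(1-\rho)|\le\E_uh_u(1-h_u)+4\E_u\max(-\rho,0).
\]
The last term tends to zero by Lemma~\ref{lem:change}. This handles all $u\ge a_N/2$.

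At $u=a_N/2$ we get $\E_u\rho^2=\E_u\rho-\E_u\rho(1-\rho)\to0$. The quantity $\E_u\rho^2=\E_u\|\E_u[\X\X^\top\mid\Y]\|_F^2$ is nondecreasing in $u$, because the MMSE of $\X\X^\top$ is nonincreasing. Hence $\E_u\rho^2\to0$ uniformly over $u\le a_N/2$. In particular $\|\E\X\|^2=\E_0\rho\to0$, and (i) holds. \qed

\section{Proof of Theorem \ref{thm:overlap}: excluding intermediate overlaps}\label{sec:overlap}
The hypothesis gives $\PP_0(\rho\ge t)\to0$ for every $t>0$, and $\E_0\rho=\|\E\X\|^2\ge0$. Hence $\rho\to0$ in probability under $\PP_0$, and $\|\E\X\|\to0$. By Lemma~\ref{lem:change}, $\rho\to0$ in probability also along every bounded sequence $u$.

Now let $u\to\infty$ and fix $\ep\in(0,1/2)$. The same lemma gives $\PP_u(\rho\le-\ep)\to0$. It remains to show that $\PP_u(\rho\in J)\to0$ for $J=[\ep,1-\ep]$.

With probability tending to one, $\ip\X\Y$ and $\ip{\X'}\Y$ are both within $\sqrt u$ of $u$, and $L(\Y)\ge e^{-u^{3/2}}$. Since also $L\ge L_{\X}/M_N$, on this event
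\begin{equation}\label{eq:Llower}
\log L(\Y)\ge\big(u^2/2-\log M_N\big)_+-u^{3/2}.
\end{equation}
Let $x,x'$ be unit vectors with overlap $t\ge0$. Then $W=\ip{x+x'}\Z$ has law $\mathcal N(0,2(1+t))$, and
\begin{align*}
\E\big[L_x(\Z)L_{x'}(\Z)\one\{W\le2u+2\sqrt u\}\big]
&\le\E\exp\Big(\frac{uW}{1+t}+\frac{tu(2u+2\sqrt u)}{1+t}-u^2\Big)\\
&\le\exp\big(\psi(t)u^2/2+u^{3/2}\big),
\end{align*}
where $\psi(t)=2t/(1+t)$. The density of $\PP_u$ with respect to $\PP_0$ is $L_{\X}L_{\X'}/L$. With \eqref{eq:Llower}, this gives
\[
\PP_u(\rho\in J)\le o(1)+\E_0\Big[\one\{\rho\in J\}\exp\Big(\psi(\rho)\frac{u^2}2+2u^{3/2}-\Big(\frac{u^2}2-\log M_N\Big)_+\Big)\Big].
\]

By continuity and \eqref{eq:strict}, there is $c>0$ such that $r\ge\psi+3c$ and $\psi+c\le1$ on $J$. For large $N$ we have $2u^{3/2}\le cu^2/2$. The exponent above is then at most $(\psi(\rho)+c)\log M_N$, whichever of $u^2/2$ and $\log M_N$ is larger. Split $J$ into finitely many intervals on which $\psi$ varies by at most $c$. The interval with left endpoint $t$ contributes at most
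\[
M_N^{\psi(t)+2c-r(t)+o(1)}\le M_N^{-c+o(1)}.
\]
So $\{\PN\}$ has zero-one overlaps, and Theorem~\ref{thm:char} applies.

Finally, \eqref{eq:mixture} and \cite[Theorem 2]{NWZ20} show that $\E\,\Phi(a_N(\X)-\sqrt{2\beta\log M_N})\to\one\{\beta<1\}$ for $\beta\neq1$. Therefore $a_N(\X)/\sqrt{2\log M_N}\to1$ in probability. \qed

\section{Proof of Theorem \ref{thm:sparse}: locating the window}\label{sec:sparse}
If two signals have overlap at least $t>0$, the supports of the underlying vectors share at least $\sqrt t\,k$ points. For independent signals this has probability at most $2^k\delta^{\sqrt t\,k}$. Since $\log M_N=(1+o(1))k\ell$, the function $r(t)=\sqrt{t_+}$ is an overlap rate function, as observed in \cite{NWZ20}. It satisfies \eqref{eq:strict}. The priors are transitive under permutations or signed permutations of the $p$ coordinates.

Theorem~\ref{thm:overlap} therefore gives \eqref{eq:profile} with the number $a_N$ of Section~\ref{sec:char} in place of $u_*:=\sqrt{\lambda_*}$. We must show that $a_N=u_*+o(1)$. We keep the notation $\ep,F_j,f_j,\Delta$ of that section. From here on, $c>0$ denotes a constant that depends only on $d$.

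Let $S'$ be a sample from the posterior of $S$ given $\sqrt\gamma S+G$, and define
\[
\chi(\gamma)=\E[SS'\mid S\ne0].
\]
The MMSE of this scalar channel is $\delta(1-\chi(\gamma))$, so $\chi$ is nondecreasing with values in $[0,1)$. The following facts about the potential are proved in Appendix~\ref{app:omitted}.

\begin{proposition}\label{prop:potential}
For large $p$, equation \eqref{eq:center} has a solution in $[k\ell,4k\ell]$, and every such solution satisfies $\lambda_*=(2+o(1))k\ell$. The function $\cF(\lambda_*,\cdot)$ attains its maximum $\cF_*\ge0$ over $[0,1]$ at points $q_0,q_1$ with the following properties, where $\gamma_j=d\lambda_*q_j^{d-1}/k$.
\begin{enumerate}[(a)]
\item $q_j=\chi(\gamma_j)$, $\gamma_0=o(\ell)$ and $\gamma_1=(2d+o(1))\ell$.
\item $q_0\le\delta^{1-o(1)}$ and $1-q_1\le e^{-c\ell}$. If $\nu=2$, then $q_0=0$.
\item For fixed $s\in\RR$ and $j\in\{0,1\}$, $\cF((u_*+s)^2,q_j)=\cF_*+(js+o(1))u_*$.
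\end{enumerate}
\end{proposition}

Write $R(\sigma,\tau)=\ip\sigma\tau/k$ and
\[
\xi_q(R)=R^d-dq^{d-1}R+(d-1)q^d .
\]
By convexity, $\xi_q\ge0$ on $[0,1]$. If $dq^{d-1}\ge1$, then $\xi_q\ge0$ on $[-1,0]$ as well. So for large $p$ and each $q\in\{q_0,q_1\}$,
\begin{equation}\label{eq:admissible}
\text{either }q=0,\quad\text{or}\quad\xi_q(R(\sigma,\tau))\ge0\text{ for all }\sigma,\tau\in\cS .
\end{equation}

We now bound the total free energy $D(u)=\E_u\log L(\Y)=u^2/2-I(\X;\Y)$ from below, and the free energy of each phase from above.

\begin{proposition}\label{prop:lower}
For large $p$, all $u\ge0$ and $j\in\{0,1\}$, we have $D(u)\ge\cF(u^2,q_j)$.
\end{proposition}

This is a standard interpolation, which we give in Appendix~\ref{app:omitted}.

\begin{proposition}\label{prop:upper}
For $j\in\{0,1\}$, we have $f_j(u_*)\le\cF_*+O(\log(k+1))$.
\end{proposition}
\begin{proof}
Write $\lambda,q,\gamma$ for $\lambda_*,q_j,\gamma_j$. Fix the true vector $\sigma^*\in\cS$, and put $R_\sigma=R(\sigma,\sigma^*)$ and $X_\sigma=(\sigma/\sqrt k)^{\otimes d}$. Let
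\[
\eta=\ep^{1/d}+q_0+(1-q_1)\to0,\qquad \mathcal B=\{\sigma\in\cS:|R_\sigma-q|\le\eta\}.
\]
Every tensor in $A_j(X_{\sigma^*})$ equals $X_\sigma$ for some $\sigma\in\mathcal B$, and has prior mass at most $2/|\cS|$. Hence
\[
f_j(u_*)\le\E\log\frac2{|\cS|}\sum_{\sigma\in\mathcal B}\exp\big(\lambda R_\sigma^d+\sqrt\lambda\ip{X_\sigma}\Z-\lambda/2\big).
\]

\emph{Step 1: comparison with a linear field.} We use Kahane's inequality \cite{Kah85} in the following form. If $U,V$ are centered Gaussian vectors with $\E U_\sigma U_\tau\ge\E V_\sigma V_\tau$ for all $\sigma,\tau$, then for any positive weights $\omega_\sigma$,
\[
\E\log\sum_\sigma\omega_\sigma e^{U_\sigma-\E U_\sigma^2/2}\le\E\log\sum_\sigma\omega_\sigma e^{V_\sigma-\E V_\sigma^2/2}.
\]
Take $U_\sigma=\sqrt\lambda\ip{X_\sigma}\Z+\sqrt{(d-1)\lambda q^d}\,G$ and $V_\sigma=\sqrt\gamma\ip\sigma z$, where $G$ and $z\in\RR^p$ are standard Gaussian and independent of $\Z$. The covariances differ by $\lambda\xi_q(R(\sigma,\tau))$. Put $y=\sqrt\gamma\sigma^*+z$, and note that $\lambda R_\sigma^d=\lambda\xi_q(R_\sigma)+\gamma\ip\sigma{\sigma^*}-(d-1)\lambda q^d$. In the second case of \eqref{eq:admissible} we obtain
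\begin{equation}\label{eq:linear}
f_j(u_*)\le-\frac{(d-1)\lambda q^d}2+\E\log\frac2{|\cS|}\sum_{\sigma\in\mathcal B}e^{\lambda\xi_q(R_\sigma)}\,e^{\sqrt\gamma\ip\sigma y-\gamma\|\sigma\|^2/2}.
\end{equation}
If $q=0$, then $\gamma=0$ and \eqref{eq:linear} follows directly from Jensen's inequality.

\emph{Step 2: independent coordinates.} Let $\Pi$ be the law of $p$ independent copies of $S$. For $\sigma\in\cS$, Stirling's formula gives
\begin{equation}\label{eq:types}
1\ge|\cS|\,\Pi(\sigma)=\PP(\mathrm{Bin}(p,\delta)=k)\ge c/\sqrt k .
\end{equation}
We may therefore replace $2/|\cS|$ by $\Pi(\sigma)$ in \eqref{eq:linear} at a cost $O(\log(k+1))$, and then drop the constraint $\|\sigma\|^2=k$. The normalizing constant of the measure $\Pi(\sigma)e^{\sqrt\gamma\ip\sigma y-\gamma\|\sigma\|^2/2}$ is a product over coordinates. Exactly a fraction $\delta$ of the entries of $\sigma^*$ are nonzero, and their signs are immaterial by symmetry. So the expected logarithm of this constant is $k\gamma/2-p\,i(\gamma)$. Applying Jensen's inequality to the remaining factor gives
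\begin{equation}\label{eq:remainder}
f_j(u_*)\le\cF_*+O(\log(k+1))+\log\E\big[e^{\lambda\xi_q(\bar T)}\one\{|\bar T-q|\le\eta\}\big].
\end{equation}
Here $\bar T$ is the average of $k$ independent copies of a variable $T$ that has the law of $SS'$ given $S\ne0$.

\emph{Step 3: the remainder.} By Proposition~\ref{prop:potential}(a), $\E T=\chi(\gamma)=q$. The variance $v$ of $T$ is at most $2\delta e^{\gamma_0}$ when $j=0$, by Lemma~\ref{lem:scalar}(a), and at most $1-q_1^2$ when $j=1$. In both cases $v\le e^{-c\ell}$. Since $|T-q|\le2$, we have $\log\E e^{\theta(T-q)}\le v\theta^2e^{2|\theta|}$ for all real $\theta$.

Put $K=2d^2$, and let $q+t$ be a possible value of $\bar T$ with $|t|\le\eta$. Taylor's theorem and $\lambda\le4k\ell$ give $\lambda\xi_q(q+t)\le Kk\ell t^2$. The Chernoff bound with $\theta=2K\ell t$ gives
\[
\PP(\bar T=q+t)\le\exp\Big(-k\ell t^2\big(2K-4K^2\ell v\,e^{4K\ell\eta}\big)\Big)\le e^{-Kk\ell t^2}
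\]
for large $p$, because $\eta\to0$ and $\ell\to\infty$. So each possible value of $\bar T$ contributes at most $1$ to the expectation in \eqref{eq:remainder}. There are at most $2k+1$ such values.
\end{proof}

\begin{proof}[Proof of \eqref{eq:profile}]
We show that $f_j(u_*)=\cF_*+o(u_*)$ for both $j$. Then $\Delta(u_*)=o(u_*)$, and \eqref{eq:slope} gives $a_N=u_*+o(1)$.

The upper bounds follow from Proposition~\ref{prop:upper}, since $\log(k+1)=o(u_*)$. For the lower bounds, fix $s\in\RR$ and put $u=u_*+s$. By \eqref{eq:twophases}, the variable $(\log L(\Y)-\max_jF_j)/u$ tends to zero in probability. By transitivity we may fix the signal, and the variable is then a $2$-Lipschitz function of $\Z$. Its variance is thus at most $4$, so it is bounded in $L^2$ and its mean tends to zero. Propositions~\ref{prop:lower} and~\ref{prop:potential}(c) now give
\begin{equation}\label{eq:maxlower}
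\E\max_jF_j(u)=D(u)+o(u_*)\ge\cF_*+(s_++o(1))u_* .
\end{equation}
In the other direction, suppose that $f_j(u)\le b_j$ for two numbers $b_0\neq b_1$. From $\Var(F_0-F_1)\le4u^2$ and the inequality $(t-b)_+\le t^2/(4b)$ for $b>0$, we get
\begin{equation}\label{eq:maxupper}
\E\max_jF_j(u)\le\max(b_0,b_1)+\frac{u^2}{|b_0-b_1|}.
\end{equation}

Suppose that $f_1(u_*)\le\cF_*-\theta u_*$ along a subsequence, for some $\theta\in(0,1)$. Take $s>1$. By Lemma~\ref{lem:phases}(a) and (b), we may use $b_1=\cF_*+(s-\theta+o(1))u_*$ and $b_0=\cF_*+o(u_*)$. Comparing \eqref{eq:maxlower} with \eqref{eq:maxupper} gives $\theta\le1/(s-1)$, which is false for large $s$.

Suppose instead that $f_0(u_*)\le\cF_*-\theta u_*$ along a subsequence. Take $s<-1$. We claim that $f_0(u)\le\cF_*-(\theta-o(1))u_*$. Indeed, if $f_0(u)>\cF_*-\theta u_*$, then $f_0\ge-O(u_*)$ on $[u,u_*]$, because $\cF_*\ge0$ and $|f_0'(v)|\le2v$. Lemma~\ref{lem:phases}(b) and (c) then give $f_0(u)=f_0(u_*)+o(u_*)$, which proves the claim. So we may use $b_0=\cF_*-(\theta-o(1))u_*$ and $b_1=\cF_*+(s+o(1))u_*$. This gives $\theta\le1/(|s|-1)$, which is false for large $|s|$.
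\end{proof}

The expansion \eqref{eq:expansion} is a statement about the scalar equation \eqref{eq:center} alone. We prove it in Appendix~\ref{app:omitted}.

\section{Conclusion}
At every sublinear sparsity, the MMSE of sparse tensor PCA follows the same Gaussian curve as the error in orthogonal signalling. Asymptotically, the correlations between candidate signals affect only the center of this curve. The shape is a general consequence of zero-one overlaps.

Theorem~\ref{thm:overlap} needs a strict inequality, whereas \cite[Theorem 2]{NWZ20} allows $r(t)=2t/(1+t)$ at interior points. We do not know whether an intermediate overlap can carry posterior mass in this boundary case. Our proofs also give no rate of convergence in \eqref{eq:profile}. Finally, it would be interesting to classify the curves that can occur when the all-or-nothing phenomenon holds without zero-one overlaps.

\appendix
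\section{Omitted proofs}\label{app:omitted}

\begin{proof}[Proof of Proposition \ref{prop:potential}]
The I-MMSE relation \cite{GSV05} says that the derivative in the SNR of the mutual information of a Gaussian channel is half its MMSE. Thus
\begin{equation}\label{eq:immse}
\frac{k\gamma}2-p\,i(\gamma)=\frac k2\int_0^\gamma\chi(t)\,dt .
\end{equation}
By Lemma~\ref{lem:scalar}(b), uniformly over $\beta\in[1/2,2]$ and $q\in[0,1]$,
\[
\frac{\cF(2\beta k\ell,q)}{k\ell}\to\max\Big\{-\beta(d-1)q^d,\ \beta\big(dq^{d-1}-(d-1)q^d\big)-1\Big\}.
\]
The first expression has maximum $0$, attained only at $q=0$. The second has maximum $\beta-1$, attained only at $q=1$. The intermediate value theorem therefore gives a solution of \eqref{eq:center} for large $p$. Every solution has $\beta\to1$, and the maximizers on the two sides of \eqref{eq:center} satisfy $q_0\to0$ and $q_1\to1$. This gives the asymptotics of $\gamma_0$ and $\gamma_1$. Also $\cF_*\ge\cF(\lambda_*,0)=0$.

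By \eqref{eq:immse},
\[
\partial_q\cF=\tfrac12d(d-1)\lambda q^{d-2}\big(\chi(\gamma)-q\big),\qquad
\partial_\lambda\cF=\tfrac12\big(dq^{d-1}\chi(\gamma)-(d-1)q^d\big).
\]
An interior maximizer satisfies $q=\chi(\gamma)$. The point $q=1$ is not a maximizer, since $\chi<1$, and $q=0$ can be one only if $\chi(0)=0$. This proves (a).

The two bounds in (b) follow from (a) and Lemma~\ref{lem:scalar}. If $\nu=2$, the same lemma and $\gamma_0\le4d\ell q_0$ give
\[
q_0\le2\delta\gamma_0e^{\gamma_0}\le8d\ell\delta e^{\gamma_0}q_0=o(1)\,q_0,
\]
so $q_0=0$ for large $p$. Finally, $\partial_\lambda\cF(\lambda,q_j)=j/2+o(1)$ whenever $\lambda=(1+o(1))\lambda_*$. Integrating this proves (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Put $\lambda=u^2$, $q=q_j$ and $\gamma=d\lambda q^{d-1}/k$. If $q=0$, the claim is $D(u)\ge0$, which holds because $D(u)$ is a Kullback--Leibler divergence. So assume the second case of \eqref{eq:admissible}.

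Let $\mathcal I(t)$ be the mutual information between $\sigma$ and the pair
\[
\big(\sqrt{t\lambda}\,\X+\Z,\ \sqrt{(1-t)\gamma}\,\sigma+z\big),
\]
where $z$ is an independent standard Gaussian vector. Let $\sigma'$ be a posterior sample given this pair, and put $R=R(\sigma,\sigma')$. The I-MMSE relation, applied to each of the two observations, gives
\[
\mathcal I'(t)=\frac\lambda2(1-\E R^d)-\frac{k\gamma}2(1-\E R)=\frac\lambda2\big(\xi_q(1)-\E\xi_q(R)\big)\le\frac\lambda2\xi_q(1).
\]
At $t=0$ the channel is memoryless and each coordinate of $\sigma$ has the law of $S$, so $\mathcal I(0)\le p\,i(\gamma)$. Hence
\[
D(u)=\frac\lambda2-\mathcal I(1)\ge\frac\lambda2\big(1-\xi_q(1)\big)-p\,i(\gamma)=\cF(\lambda,q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:expansion}]
Let $\cH(\gamma)$ be the conditional entropy of $S$ given $\sqrt\gamma S+G$, so that $i(\gamma)=\cH(0)-\cH(\gamma)$. The identity $\cF(\lambda_*,q_1)=\cF_*$ reads
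\begin{equation}\label{eq:balance}
\frac{\lambda_*}2=p\cH(0)-p\cH(\gamma_1)+\frac{\lambda_*}2\xi_{q_1}(1)+\cF_* .
\end{equation}
Lemma~\ref{lem:entropy} gives $p\cH(\gamma_1)=k\delta^{\kappa+o(1)}$. We check that the last two terms of \eqref{eq:balance} are of smaller order.

The error probability of the most likely value of $S$ is at most $\cH(\gamma_1)$, because $1-t\le-\log t$. Therefore $\delta(1-q_1)\le4\cH(\gamma_1)$, and
\[
\lambda_*\xi_{q_1}(1)=O\big(k\ell(1-q_1)^2\big)\le k\delta^{2\kappa-o(1)}.
\]
By \eqref{eq:immse} and the monotonicity of $\chi$,
\[
0\le\cF_*\le\frac{k\gamma_0q_0}2=\frac{d\lambda_*q_0^d}2\le k\delta^{d-o(1)}.
\]
Since $0<\kappa<d$, equation \eqref{eq:balance} becomes
\begin{equation}\label{eq:balance2}
\lambda_*/2=p\cH(0)-(1+o(1))\,p\cH(\gamma_1).
\end{equation}

Put $\ell'=\log(\nu(1-\delta)/\delta)$. We have $p\cH(0)=k\ell'-p\log(1-\delta)=k(\ell'+1+o(1))$. Since $\ell(1-q_1)\to0$, it follows from \eqref{eq:balance2} that $\gamma_1=2d(\ell'+1)+o(1)$. Hence
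\[
\frac{(\gamma_1/2-\ell')^2}{2\gamma_1}=\kappa\ell'+\frac{d^2-1}{4d}+o(1).
\]
A second application of Lemma~\ref{lem:entropy} now yields
\[
\frac{p\cH(\gamma_1)}{\sqrt{2k\ell}}=(C_d+o(1))\frac{\sqrt k}{\ell}\Big(\frac\delta\nu\Big)^\kappa .
\]
Finally, $p\cH(0)=-\log\Pi(\sigma)$ for $\sigma\in\cS$, so \eqref{eq:types} gives $p\cH(0)=\log M_N+O(\log(k+1))$. Substitute this into \eqref{eq:balance2}, and divide $2\log M_N-\lambda_*$ by $\sqrt{2\log M_N}+\sqrt{\lambda_*}=(2+o(1))\sqrt{2k\ell}$. The result is \eqref{eq:expansion}.
\end{proof}

\section{Additional lemmas}

\begin{lemma}\label{lem:change}
The law $\PP_u$ has density $L_{\X}(\Y)L_{\X'}(\Y)/L(\Y)$ with respect to $\PP_0$, and $\PP_u(L(\Y)\le\tau)\le\tau$ for all $\tau>0$. For every event $B$ determined by $(\X,\X')$,
\[
\PP_u(B)\le2\big(\E_0[e^{u^2\rho}\one_B]\big)^{1/2}.
\]
In particular, $\PP_u(\rho\le-t)\le2e^{-tu^2/2}$ for $t\ge0$.
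\end{lemma}
\begin{proof}
The density is given by Bayes' rule. Next, $\PP_u(L\le\tau)=\E_0[L\one\{L\le\tau\}]\le\tau$. Since $\E L_x(\Z)L_{x'}(\Z)=e^{u^2\ip x{x'}}$, splitting on the event $\{L\le\tau\}$ gives $\PP_u(B)\le\tau+\tau^{-1}\E_0[e^{u^2\rho}\one_B]$. Now optimize over $\tau$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $m_u(y)=\E_u[\X\mid\Y=y]$ and $h_u=\|m_u\|^2$. For $u>0$ and $s\ge0$,
\[
\E_{u+s}|h_{u+s}(\Y)-h_u(\Y)|\le3s^{3/4}e^{s^2/2}u^{-1/4}.
\]
\end{lemma}
\begin{proof}
Let $\Sigma_v(y)$ be the posterior covariance under $\PP_v$, and let $V_v(y)=\E_v[(\ip\X y-v)^2\mid\Y=y]$. The derivative $\partial_vm_v(y)$ is the posterior covariance of $\X$ with $\ip\X y$. Hence $\|\partial_vm_v\|^2\le\|\Sigma_v\|_{\mathrm{op}}V_v$. Jensen's inequality gives $\E_vV_v^2\le\E\ip\X\Z^4=3$.

The derivative of the MMSE in $\lambda=v^2$ is $-\E_v\tr\Sigma_v^2$ \cite{PP09}. So $\bar\rho(v)=\E_v\rho\in[0,1]$ satisfies $\bar\rho'(v)=2v\,\E_v\tr\Sigma_v^2$. By Cauchy--Schwarz,
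\[
\E_v\|\partial_vm_v\|^2\le\big(3\bar\rho'(v)/(2v)\big)^{1/2}.
\]
For $v\in[u,u+s]$, the density of the law of $(\X,\Y)$ under $\PP_{u+s}$ with respect to its law under $\PP_v$ has second moment at most $e^{s^2}$. Cauchy--Schwarz and then H\"older's inequality give
\[
\E_{u+s}\|m_{u+s}-m_u\|\le e^{s^2/2}\int_u^{u+s}\Big(\frac{3\bar\rho'(v)}{2u}\Big)^{1/4}dv\le e^{s^2/2}s^{3/4}\Big(\frac3{2u}\Big)^{1/4}.
\]
To finish, use $|h_{u+s}-h_u|\le2\|m_{u+s}-m_u\|$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\delta\le1/2$ and $\delta\to0$.
\begin{enumerate}[(a)]
\item $\chi(\gamma)\le\PP(S'\ne0\mid S\ne0)\le2\delta e^\gamma$. If $\nu=2$, then also $\chi(\gamma)\le2\delta\sinh\gamma$.
\item For fixed $\beta<1$, $\chi(2\beta\ell)\to0$. For fixed $\beta>1$, there is $c_\beta>0$ such that eventually $1-\chi(2\beta\ell)\le e^{-c_\beta\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $y=\sqrt\gamma S+G$, and let $\Lambda$ be the density of $y$ given $S\ne0$ with respect to $\mathcal N(0,1)$. Then $\PP(S\ne0\mid y)\le2\delta\Lambda(y)$ and $\E\Lambda(G)^2\le e^\gamma$. This gives the first part of (a). If $\nu=2$, then
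\[
\delta\chi(\gamma)=\E\big[\E[S\mid y]^2\big]=\E\,\frac{\delta^2e^{-\gamma}\sinh^2(\sqrt\gamma G)}{1-\delta+\delta\Lambda(G)}\le2\delta^2\sinh\gamma .
\]

For (b), let $\gamma=2\beta\ell$. We have $\Lambda(y)\le e^{\gamma/2+\sqrt\gamma|G|}$. So if $\beta<1$, then $\PP(S\ne0\mid y)\to0$ in probability conditionally on $S\ne0$, and $\chi(\gamma)\to0$. If $\beta>1$, put $\tau=(\sqrt{2\ell}+\sqrt\gamma)/2$. The estimator $\sign(y)\one\{|y|>\tau\}$ differs from $S$ with probability at most
\[
2e^{-\tau^2/2}+\delta e^{-(\sqrt\gamma-\tau)^2/2}\le3\delta e^{-(\sqrt\beta-1)^2\ell/4}.
\]
The scalar MMSE $\delta(1-\chi(\gamma))$ is at most four times this probability.
\end{proof}

\begin{lemma}\label{lem:entropy}
If $\gamma=(2d+o(1))\ell$ and $\ell'=\log(\nu(1-\delta)/\delta)$, then
\[
\cH(\gamma)=(1+o(1))\,\frac{4\pi d^2}{(d^2-1)\cos(\pi/(2d))}\cdot\frac\delta{\sqrt{2\pi\gamma}}\exp\Big(-\frac{(\gamma/2-\ell')^2}{2\gamma}\Big).
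\]
In particular, $\cH(\gamma)=\delta^{1+\kappa+o(1)}$.
\end{lemma}
\begin{proof}
Put $y=\sqrt\gamma S+G$ and $b=\gamma/2-\ell'$, and let $\varphi$ be the density of $\mathcal N(b,\gamma)$.

First let $\nu=1$. The posterior log-odds $W=\sqrt\gamma y-\gamma/2-\ell'$ has density $\delta\varphi(w)$ on the event $\{S=1\}$, and density $\delta\varphi(w)e^{-w}$ on $\{S=0\}$. Therefore
\begin{equation}\label{eq:entropy}
\cH(\gamma)=\delta\int\varphi(w)\big[\log(1+e^{-w})+e^{-w}\log(1+e^w)\big]\,dw .
\end{equation}
We have $\varphi(w)=\varphi(0)e^{bw/\gamma-w^2/(2\gamma)}$, and $b/\gamma\to\theta=(d-1)/(2d)\in(0,1)$. Integration by parts and Euler's reflection formula give $\int e^{\theta w}\log(1+e^{-w})\,dw=\pi/(\theta\sin\pi\theta)$. The second term in the bracket gives the same integral with $1-\theta$ in place of $\theta$. By dominated convergence,
\[
\frac{\cH(\gamma)}{\delta\varphi(0)}\to\frac\pi{\theta(1-\theta)\sin\pi\theta}=\frac{4\pi d^2}{(d^2-1)\cos(\pi/(2d))}.
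\]

Now let $\nu=2$, and let $E=\{Sy<0\}$. This event has probability at most $\delta e^{-\gamma/2}$. Revealing $\one_E$ changes the conditional entropy by at most the entropy of $\one_E$. That is at most $\delta^{1+d-o(1)}$, which is negligible because $d>\kappa$. On $E$, the value of $S$ is determined by $y$. Off $E$, it is either $\sign(y)$ or $0$, with log-odds $W=\sqrt\gamma|y|-\gamma/2-\ell'$. The conditional entropy of $S$ given $(y,\one_E)$ is thus the right side of \eqref{eq:entropy}, with the integral restricted to $w>-\gamma/2-\ell'$. The same limit follows.
\end{proof}

\end{document}
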